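\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\grad}{\mathrm{grad}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{On the geometry learned by graph Laplacians\\ with finitely many Sinkhorn iterations}
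\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a graph Laplacian on $N$ samples from a family of probability measures parametrized by a compact manifold, where two measures are compared by $L$ iterations of Sinkhorn's algorithm with regularization $\beta$, started at the self-transport potential. We show that as $N\to\infty$ and $\beta\to0$, the limit of its eigenvalues and eigenvectors is governed by the product $\beta L$. For smooth deformations of any doubling measure, the limiting geometry is the Wasserstein geometry if $\beta L\to\infty$, and an explicit heat-semigroup truncation of it if $\beta L\to\tau\in(0,\infty)$. For smooth reweightings of any measure, it is the Fisher--Rao geometry if $\beta L\to0$. No relation between $\beta$ and the bandwidth of the graph is needed. The doubling condition cannot simply be removed: for the rotations of a certain density on the circle, the Hessian of the exact Sinkhorn divergence does not converge to the Wasserstein metric.
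\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
Let $\{\mu_p:p\in\M\}$ be a family of probability measures on $\R^d$, such as the conformations of a molecule, and suppose that we observe $\mu_{x_1},\dots,\mu_{x_N}$ at unknown random parameters. Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} describe $\M$ through the spectrum of a graph whose weights depend on a dissimilarity between the observations. The Wasserstein-2 distance is an attractive choice because it measures how far mass moves \cite{ZMKS,HMST}. In computations it is commonly replaced by the Sinkhorn divergence $S_\beta$, which is in turn replaced by the output of $L$ Sinkhorn iterations.

Xu \cite{Xu} proved that graph Laplacians built from $S_\beta$ converge pointwise, with the limiting Riemannian metric given by the Hessian of $S_\beta$. That analysis fixes $\beta$ and takes $L=\infty$. It leaves open the dependence on $\beta$, the effect of stopping the algorithm, and the convergence of the spectrum. These are three parts of one question: \emph{which geometry does the computed embedding describe, and how many iterations are needed for it to be the Wasserstein geometry?}

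The difficulty is that a graph with bandwidth $\eps$ only uses pairs whose dissimilarity is of order $\eps$, so errors must be small in a relative sense. The general-purpose bounds are additive: order $\beta\log(1/\beta)$ for the regularization \cite{GCBCP} and order $1/(\beta L)$ for the stopping \cite{DGK}. They ask for more iterations as the graph becomes finer, and they do not say what is learned with fewer.

\subsection{Contributions}
We answer this question for two models. In both, $\M$ is a smooth, compact, connected manifold of dimension $m\ge1$ without boundary, and $p\mapsto\mu_p$ is an injective map into the probability measures on a closed ball $X\subset\R^d$.

\begin{assumption}[Deformations of a doubling measure]\label{as:A}
For each $p\in\M$:
\begin{enumerate}
\item there are a neighborhood $U$ of $p$ and a smooth $\Psi:U\times\R^d\to\R^d$ with $\Psi(p,\cdot)=\id$ and $\mu_q=\Psi(q,\cdot)_\#\mu_p$ for $q\in U$;
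\item the velocity $v_\xi:=\partial_\xi\Psi(p,\cdot)$ satisfies $\dv(v_\xi\mu_p)\ne0$ for every nonzero $\xi\in T_p\M$;
\item there is $C$ with $\mu_p(B(x,2r))\le C\mu_p(B(x,r))$ for all $x\in\supp\mu_p$ and $r>0$.
\end{enumerate}
\end{assumption}

This covers the particle systems of \cite{Xu}. It also covers non-degenerate smooth deformations of densities bounded above and below on Lipschitz domains or compact submanifolds, and of fractals such as the Cantor measure. The velocities need not be gradients, so rigid rotations are allowed.

\begin{assumption}[Reweightings of a measure]\label{as:B}
We have $\mu_p=e^{\ell(p,\cdot)}\mu_*$ for some probability measure $\mu_*$ on $X$ and some smooth $\ell:\M\times\R^d\to\R$. The Fisher--Rao metric $g^F_p(\xi,\xi):=\int(\partial_\xi\ell)^2d\mu_p$ is positive definite.
\end{assumption}

Let $S_{\beta,L}$ be the debiased value of the dual objective after $L$ iterations, started at the self-transport potential (Definition \ref{def:S}). Our main result, Theorem \ref{thm:main}, gives almost sure spectral convergence of the graph Laplacians, with the following limits as $\beta\to0$.
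\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
regime & model & dissimilarity & limiting metric\\ \hline
$\beta L\to\infty$ & Assumption \ref{as:A} & $S_{\beta,L}$ & Wasserstein metric $g^\infty$\\
$\beta L\to\tau\in(0,\infty)$ & Assumption \ref{as:A} & $S_{\beta,L}$ & $g^\tau$, see \eqref{eq:gtau}\\
$\beta L\to0$ & Assumption \ref{as:B} & $S_{\beta,L}/(\beta(L+\frac14))$ & Fisher--Rao metric $g^F$\\ \hline
\end{tabular}
\end{center}
When $\partial_\xi\mu_p=\zeta\mu_p$ with $\zeta\in L^2(\mu_p)$, the intermediate metric is
\begin{equation}\label{eq:heat}
g^\tau_p(\xi,\xi)=\int_0^\tau\langle\zeta,e^{-s\Delta_{\mu_p}}\zeta\rangle_{L^2(\mu_p)}\,ds,
\end{equation}
where $\Delta_{\mu_p}\ge0$ is the Laplacian associated with $\mu_p$.

The bandwidth may tend to zero at any rate above the connectivity scale, independently of $\beta$ and $L$. The condition $\beta L\to\infty$ is also necessary for recovering the Wasserstein spectrum, as soon as some motion redistributes mass along the support (Corollary \ref{cor:sharp}). The first two rows remain valid for the usual initialization at zero if $\beta\log(1/\beta)=o(\sqrt\eps)$.

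The proof has two main ingredients. First, Sinkhorn's algorithm satisfies the variational inequality of gradient ascent in $L^2(\mu)$, with an error proportional to its own progress. Second, for nearby measures the dual objective is, up to a small relative error, a constant minus a nonlocal energy, whose variational limit we identify. Neither step needs a density, a spectral gap, or a restriction on the size of the displacement relative to $\beta$.

Section \ref{sec:prelim} contains definitions and related work. The results are stated in Section \ref{sec:main}, and the algorithm is analyzed in Section \ref{sec:sink}. Section \ref{sec:ex} gives two examples: one where the leading eigenvectors switch between two motions at a critical value of $\beta L$, and one where convergence fails without doubling. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\beta\in(0,\frac12]$ and measures on $\R^d$ have compact support. We write $|\cdot|$ for the Euclidean norm. When a measure $\mu$ is fixed, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, for functions and vector fields alike, and $\|\cdot\|_\infty$ is the supremum over $\supp\mu$. The constants $c,C>0$ may change from line to line, and $C_d$ depends only on $d$.

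\subsection{Construction of the graph Laplacian}
Let $h:\R\to[0,\infty)$ be bounded, continuous and non-increasing, with $h(0)>0$ and $h(s)\le Ce^{-cs}$. Put $m_2:=\int_{\R^m}z_1^2h(|z|^2)dz$. Let $x_1,x_2,\dots$ be i.i.d.\ with law $\PP$, which has a positive continuous density in charts. We always assume
\begin{equation}\label{eq:band}
\eps_N\to0,\qquad N\eps_N^{m/2}/\log N\to\infty.
\end{equation}
Given a symmetric measurable $D_N:\M\times\M\to\R$, the rescaled graph Laplacian is
\[
(\mathcal L_Nu)_i:=\frac{2}{m_2N\eps_N^{m/2+1}}\sum_{j=1}^Nh\Big(\frac{D_N(x_i,x_j)}{\eps_N}\Big)(u_i-u_j).
\]
Let $\lambda_{0,N}\le\lambda_{1,N}\le\cdots$ be its eigenvalues, with eigenvectors $u_{k,N}$ orthonormal for $\frac1N\sum_iu_iu_i'$.

For a continuous Riemannian metric $g$, put $P:=d\PP/dV_g$. Let $\Delta_{g,\PP}$ be the operator on $L^2(\PP)$ with quadratic form
\[
Q_g(F):=\int_\M|\grad_gF|_g^2\,P^2\,dV_g,\qquad F\in H^1(\M),
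\]
and let $\lambda_0(g)\le\lambda_1(g)\le\cdots$ be its eigenvalues. For smooth data this is the operator $P\Delta_gF-2g(\grad_gF,\grad_gP)$ of \cite{Xu}. For uniform sampling it is a multiple of the Laplace--Beltrami operator $\Delta_g$.

\begin{definition}
We say that $\mathcal L_N$ \emph{converges spectrally} to $\Delta_{g,\PP}$ if $\lambda_{k,N}\to\lambda_k(g)$ for every $k$, and every subsequence has a further subsequence along which $\frac1N\sum_i|(u_{k,N})_i-F_k(x_i)|^2\to0$ for every $k$, for some orthonormal eigenfunctions $F_k$ with eigenvalues $\lambda_k(g)$.
\end{definition}

The eigenfunctions are continuous by the De Giorgi--Nash theorem, so $F_k(x_i)$ is well defined.

\subsection{Sinkhorn divergences and Sinkhorn's algorithm}
See \cite{Nutz,Feydy} for the standard facts in this subsection. Let
\[
\OT_\beta(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^2d\gamma+\beta\KL(\gamma|\mu\otimes\nu),
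\]
and $S_\beta(\mu,\nu):=\OT_\beta(\mu,\nu)-\frac12\OT_\beta(\mu,\mu)-\frac12\OT_\beta(\nu,\nu)$. For $f\in C(\supp\mu)$, define
\[
f^\mu(y):=-\beta\log\int e^{(f(x)-|x-y|^2)/\beta}d\mu(x),\qquad y\in\R^d.
\]
The map $f\mapsto f^\mu$ is non-expansive in the supremum norm. If $\supp\mu\subset X$, then $f^\mu$ is $2\,\mathrm{diam}(X)$-Lipschitz on $X$.

The \emph{self-transport potential} $f_\mu$ is the solution of $f_\mu=(f_\mu)^\mu$, and $\OT_\beta(\mu,\mu)=2\int f_\mu d\mu$. We put
\[
a_\mu:=e^{f_\mu/\beta}\mu,\qquad \pi_\mu:=e^{-|x-y|^2/\beta}\,a_\mu\otimes a_\mu,\qquad \pi^y(dx):=e^{(f_\mu(y)-|x-y|^2)/\beta}a_\mu(dx).
\]
Then $\pi_\mu$ is the optimal self-coupling, and the probability measures $\pi^y$, defined for all $y\in\R^d$, are its conditional laws. The Markov operator $K\phi(y):=\int\phi\,d\pi^y$ is self-adjoint on $L^2(\mu)$ with $0\le K\le I$.

By duality, $S_\beta(\mu,\nu)$ is the maximum of the concave functional
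\[
J(f):=\int f\,d\mu+\int f^\mu d\nu-\int f_\mu d\mu-\int f_\nu d\nu .
\]
Sinkhorn's algorithm is the iteration $f_{k+1}:=(f_k^\mu)^\nu$. Its couplings
\[
\gamma_k:=e^{(f_k(x)+f_k^\mu(y)-|x-y|^2)/\beta}\mu\otimes\nu,\qquad
\gamma_k':=e^{(f_{k+1}(x)+f_k^\mu(y)-|x-y|^2)/\beta}\mu\otimes\nu
\]
have marginals $(\mu^{(k)},\nu)$ and $(\mu,\nu^{(k)})$, where $\mu^{(k)}=e^{(f_k-f_{k+1})/\beta}\mu$ and $\nu^{(k)}=e^{(f_k^\mu-f_{k+1}^\mu)/\beta}\nu$. These formulas and the concavity of $J$ give, for every $\bar f\in C(\supp\mu)$,
\begin{align}
J(f_{k+1})-J(f_k)&=\beta\KL(\mu|\mu^{(k)})+\beta\KL(\nu|\nu^{(k)}),\label{eq:gain}\\
J(\bar f)-J(f_k)&\le\int(\bar f-f_k)\,d(\mu-\mu^{(k)}).\label{eq:conc}
\end{align}

\begin{definition}[Truncated Sinkhorn divergences]\label{def:S}
Let $J_L(\mu,\nu):=J(f_L)$ for the iteration started at $f_0=f_\mu$, let $J_\infty:=S_\beta$, and set
\[
S_{\beta,L}(\mu,\nu):=\tfrac12\big(J_L(\mu,\nu)+J_L(\nu,\mu)\big).
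\]
For the iteration $\hat f_k$ started at $\hat f_0=0$, let $O_L(\mu,\nu):=\int\hat f_Ld\mu+\int\hat f_L^\mu d\nu$ and
\[
\widehat S_{\beta,L}(\mu,\nu):=\tfrac12\big(O_L(\mu,\nu)+O_L(\nu,\mu)-O_L(\mu,\mu)-O_L(\nu,\nu)\big).
\]
\end{definition}

The first initialization uses only the $N$ self-transport problems that are needed for debiasing. By Jensen's inequality and the Cauchy--Schwarz inequality for the Gaussian kernel,
\begin{equation}\label{eq:pos}
J(f_\mu)=\int(f_\mu-f_\nu)d\nu\ge-\beta\log\iint e^{-|x-y|^2/\beta}da_\mu da_\nu\ge0 .
\end{equation}
Hence $0\le S_{\beta,0}\le S_{\beta,1}\le\dots\le S_\beta$. Here $S_{\beta,0}$ is the Hausdorff divergence of Feydy et al.\ \cite{Feydy}, who proved $0\le S_{\beta,0}\le S_\beta$.

\subsection{Related work}
Our setting is that of \cite{Xu}. For exact Wasserstein distances, Oliver et al.\ \cite{Oliver} prove $\Gamma$-convergence of graph Dirichlet energies on submanifolds of the kind introduced in \cite{HMST}. Our passage from distance estimates to spectra follows the variational method of \cite{BIK,GTS,BBM}, and we claim no novelty for that step.

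Lavenant et al.\ \cite{Lav} computed the Hessian of $S_\beta$ and argued formally that it tends to the Wasserstein metric. Mordant and Xu \cite{MX} proved this for finitely supported measures. Xu \cite{Xu2} proved it for gradient velocities at bounded densities with finite Fisher information, with error $O(\sqrt\beta)$. These results concern $L=\infty$, and the displacement is sent to zero before $\beta$. We use two ideas from them: Lemma \ref{lem:self}(i) is a version for cubes of \cite[Proposition 3.1]{MX}, and Taylor remainders are controlled by moments of $\pi_\mu$ in \cite{Xu2}.

It is known that $\beta L$ is the natural time variable for Sinkhorn's algorithm. For a fixed pair of smooth densities, Berman \cite{Berman} obtained a parabolic Monge--Amp\`ere equation in this scaling, which Deb et al.\ \cite{Deb} interpret as a mirror gradient flow. L\'eger \cite{Leger} views the algorithm as mirror descent. The approximation of a heat semigroup by powers of $K$ appears in \cite{MC,WR}. Our limit differs in that the two measures merge, at an arbitrary rate, and may be singular. The principle that variational convergence of convex functionals implies convergence of their gradient flows is classical \cite{Attouch,AGS}. To our knowledge, the geometry induced by the truncated algorithm has not been identified before.

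\section{Approximations of the geodesic distance and convergence of the graph Laplacian}\label{sec:main}
We first recall the tangential gradient with respect to a measure $\mu$ \cite{BBS}. Let $\Gamma$ be the closure of $\{(\psi,\nabla\psi):\psi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)\times L^2(\mu;\R^d)$, and let $\cN:=\{z:(0,z)\in\Gamma\}$. Write $z^\parallel$ for the orthogonal projection of $z$ onto $\cN^\perp$. Setting $\nabla_\mu\phi:=z^\parallel$ for $(\phi,z)\in\Gamma$ gives a closed, densely defined operator from $L^2(\mu)$ to $\cN^\perp$. We put $\Delta_\mu:=\nabla_\mu^*\nabla_\mu$.

For a density bounded above and below on an open set, $\cN=\{0\}$. For such a density on a submanifold, $\cN$ consists of the normal fields. For a finitely supported measure, $\cN$ contains every field.

Under Assumption \ref{as:A}, with $\mu=\mu_p$ and $\tau\in(0,\infty)$, define
\begin{equation}\label{eq:gtau}
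g_p^\tau(\xi,\xi):=\|v_\xi\|^2-\big\|e^{-\frac\tau2\nabla_\mu\nabla_\mu^*}v_\xi^\parallel\big\|^2 .
\end{equation}
The kernel of $\nabla_\mu^*$ is $\{w:\dv(w\mu)=0\}$. By the spectral theorem, as $\tau\to\infty$, $g^\tau$ increases to
\[
g_p^\infty(\xi,\xi):=\min\{\|v_\xi-w\|^2:\dv(w\mu)=0\},
\]
which is the Wasserstein metric \cite[Chapter 8]{AGS}. The increase is strict exactly when $\dv(v_\xi^\parallel\mu)\neq0$. Also, \eqref{eq:gtau} vanishes only if $v_\xi\in\ker\nabla_\mu^*$, so $g^\tau$ is positive definite. If $-\dv(v_\xi\mu)=\zeta\mu$ with $\zeta\in L^2(\mu)$, then $v_\xi=v_\xi^\parallel$ and $\nabla_\mu^*v_\xi=\zeta$, and differentiating \eqref{eq:gtau} in $\tau$ gives \eqref{eq:heat}.

\begin{theorem}\label{thm:deform}
Under Assumption \ref{as:A}, $g^\tau$ is a continuous Riemannian metric for every $\tau\in(0,\infty]$. Let $\beta_n\to0$ and $L_n\in\{0,1,\dots,\infty\}$ satisfy $\beta_nL_n\to\tau$. Then
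\[
\frac{S_{\beta_n,L_n}(\mu_{p_n},\mu_{q_n})}{d_{g^\tau}(p_n,q_n)^2}\longrightarrow1
\]
for all sequences $p_n\ne q_n$ with $d_{g^\tau}(p_n,q_n)\to0$.
\end{theorem}

For small $\beta L$ we have a non-asymptotic estimate, valid for every base measure.

\begin{theorem}\label{thm:fisher}
Let $\mu$ and $\nu=e^\ell\mu$ be probability measures, where $|\ell|\le t$ and $\Lip(\ell)\le t$ on $\supp\mu$, and $t\le t_0$. For every integer $L\ge0$,
\[
0\le\KL(\mu|\nu)+\KL(\nu|\mu)-\frac{S_{\beta,L}(\mu,\nu)}{\beta(L+\frac14)}\le Ct^2\sqrt{\beta(L+1)},
\]
where $C$ depends only on $d$ and $t_0$.
\end{theorem}

Both theorems are proved in Section \ref{sec:sink}. They lead to our main result, in which the divergences are evaluated at $(\mu_p,\mu_q)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:band} and $\beta_N\to0$. In each of the following cases, $\mathcal L_N$ almost surely converges spectrally to $\Delta_{g,\PP}$.
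\begin{enumerate}
\item[(a)] Assumption \ref{as:A} holds, $\beta_NL_N\to\tau\in(0,\infty]$, $D_N=S_{\beta_N,L_N}$ and $g=g^\tau$.
\item[(b)] Assumption \ref{as:A} holds, $L_N<\infty$, $\beta_NL_N\to\tau\in(0,\infty]$, $\beta_N\log(1/\beta_N)=o(\sqrt{\eps_N})$, $D_N=\widehat S_{\beta_N,L_N}$ and $g=g^\tau$.
\item[(c)] Assumption \ref{as:B} holds, $\beta_NL_N\to0$, $D_N=S_{\beta_N,L_N}/(\beta_N(L_N+\frac14))$ and $g=g^F$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Assume \eqref{eq:band} and Assumption \ref{as:A}, and suppose that $\dv(v_\xi^\parallel\mu_p)\ne0$ for some $p$ and $\xi$. Let $\beta_N\to0$ and $D_N=S_{\beta_N,L_N}$. Then $\lambda_{k,N}\to\lambda_k(g^\infty)$ almost surely for every $k$ if and only if $\beta_NL_N\to\infty$.
\end{corollary}

The extra hypothesis is automatic when $\cN=\{0\}$. It fails for particle systems, for which $g^\tau=g^\infty$ for all $\tau>0$. Theorem \ref{thm:main} and Corollary \ref{cor:sharp} are proved in Appendix \ref{app:A}.

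\section{Analysis of Sinkhorn's algorithm}\label{sec:sink}

\subsection{Self-transport and a variational inequality}
The first lemma, proved in Appendix \ref{app:B}, says that self-transport moves mass by $O(\sqrt\beta)$. This holds on average for every measure, and pointwise for doubling measures.

\begin{lemma}\label{lem:self}
\begin{enumerate}
\item[(i)] For all $\mu,\nu$, we have $\iint e^{-|x-y|^2/(2\beta)}da_\mu da_\nu\le C_d$. In particular, $\int e^{|x-y|^2/(2\beta)}d\pi_\mu\le C_d$.
\item[(ii)] If $\mu$ is doubling and supported in $X$, then for all $y\in\supp\mu$,
\[
\int e^{|x-y|^2/(2\beta)}d\pi^y(x)\le C,\qquad |f_\mu(y)|\le C\beta\log(1/\beta),
\]
where $C$ depends only on $X$ and the doubling constant.
\end{enumerate}
\end{lemma}

Since $e^G-1-G\le G^2e^{|G|}$, part (i) implies
\begin{equation}\label{eq:expmom}
\int(e^G-1-G)\,d\pi_\mu\le C_d\theta^2\qquad\text{if }|G(x,y)|\le\theta|x-y|^2/\beta\text{ and }\theta\le\tfrac14 .
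\end{equation}

The next lemma holds for arbitrary measures and initializations. Its error term is proportional to the increase of $J$, which is what permits relative estimates.

\begin{lemma}\label{lem:evi}
For $\bar f\in C(\supp\mu)$ and $j\le k$, let $\eta:=\beta+2\max_{j\le i\le k}\|\bar f-f_i\|_\infty$. Then
\[
\tfrac12\|\bar f-f_k\|^2+\beta(k-j)\big(J(\bar f)-J(f_k)\big)\le\tfrac12\|\bar f-f_j\|^2+\eta\big(J(f_k)-J(f_j)\big).
\]
\end{lemma}

\begin{proof}
Fix $j\le i<k$, and put $\delta:=(f_{i+1}-f_i)/\beta$ and $\omega:=e^{-\delta}-1+\delta\ge0$. Then $\mu-\mu^{(i)}=(\delta-\omega)\mu$. By \eqref{eq:gain},
\[
\beta\int\omega\,d\mu=\beta\KL(\mu|\mu^{(i)})\le J(f_{i+1})-J(f_i).
\]
By \eqref{eq:conc},
\[
\beta\big(J(\bar f)-J(f_i)\big)\le\tfrac12\|\bar f-f_i\|^2-\tfrac12\|\bar f-f_{i+1}\|^2+\tfrac{\beta^2}2\|\delta\|^2-\beta\langle\bar f-f_i,\omega\rangle .
\]
We have $\delta^2\le(2+|\delta|)\omega$. For $\delta\le0$ this follows from $\omega\ge\delta^2/2$, and for $\delta>0$ it is equivalent to $\tanh(\delta/2)\le\delta/2$. The last two terms therefore sum to at most
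\[
\big(\beta+\tfrac12\|f_{i+1}-f_i\|_\infty+\|\bar f-f_i\|_\infty\big)\,\beta\int\omega\,d\mu\le\eta\big(J(f_{i+1})-J(f_i)\big).
\]
Sum over $i$ and use $J(f_i)\le J(f_k)$.
\end{proof}

Suppose that $\mu,\nu$ are supported in $X$ and $f_0=f_\mu$. By \eqref{eq:gain} and \eqref{eq:pos}, $0\le\int(f_k-f_0)d\mu\le S_\beta(\mu,\nu)\le\mathrm{diam}(X)^2$. The functions $f_k-f_0$ are equi-Lipschitz, so
\begin{equation}\label{eq:apriori}
\sup_k\|f_k-f_0\|_\infty\le C,
\end{equation}
with $C$ depending only on $X$.

\subsection{The dual objective for nearby measures}
Fix $\mu$, $\beta$ and $t>0$. Let $\Lambda_y(F):=\log\int e^Fd\pi^y-\int F\,d\pi^y\ge0$. For $\phi\in C(\supp\mu)$ and a Lipschitz field $v$, define
\[
\cR(\phi,v):=\frac{\beta}{t^2}\int\Lambda_y(F_y)\,d\mu(y),\qquad
F_y(x):=\frac{2t}\beta\big(v(y)\cdot(x-y)-\phi(x)+\phi(y)\big).
\]
This functional is non-negative and jointly convex in $(\phi,v)$. It will play the role of $\|v-\nabla\phi\|^2$.

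\begin{lemma}\label{lem:identity}
Let $\nu=(\id+tv)_\#\mu$ with $t\Lip(v)\le\frac1{12}$. For every $\phi\in C(\supp\mu)$,
\[
\big|t^{-2}J(f_\mu-2t\phi)-\|v\|^2+\cR(\phi,v)\big|\le C_d\beta\Lip(v)^2 .
\]
\end{lemma}

\begin{proof}
Let $f=f_\mu-2t\phi$. Expanding $|x-y-tv(y)|^2$ gives
\[
f^\mu(y+tv(y))=f_\mu(y)+2t\phi(y)+t^2|v(y)|^2-\beta\log\int e^{F_y}d\pi^y .
\]
Put $I:=\int(v(x)-v(y))\cdot(x-y)\,d\pi_\mu$. Since $\pi_\mu$ is symmetric, $\beta\int F_y(x)\,d\pi_\mu=-tI$. Hence
\[
J(f)=t^2\|v\|^2-t^2\cR(\phi,v)+tI-\tfrac12\big(\OT_\beta(\nu,\nu)-\OT_\beta(\mu,\mu)\big).
\]
Let $Z(x,y):=2t(v(x)-v(y))\cdot(x-y)+t^2|v(x)-v(y)|^2$, so $|Z|\le3t\Lip(v)|x-y|^2$. Pulling couplings back by the injective map $\id+tv$ gives
\[
\OT_\beta(\nu,\nu)-\OT_\beta(\mu,\mu)=\min_{\gamma\in\Pi(\mu,\mu)}\int Z\,d\gamma+\beta\KL(\gamma|\pi_\mu).
\]
This lies between $-\beta\log\int e^{-Z/\beta}d\pi_\mu$ and $\int Z\,d\pi_\mu$. By \eqref{eq:expmom} and $\log s\le s-1$, these two numbers differ by at most $C_d\beta t^2\Lip(v)^2$. Finally, $|\int Z\,d\pi_\mu-2tI|\le C_d\beta t^2\Lip(v)^2$ by Lemma \ref{lem:self}(i).
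\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\psi\in C_c^\infty(\R^d)$. As $\beta+t\to0$,
\[
\cR(\psi,v)\le\|v-\nabla\psi\|^2+O(\sqrt{\beta+t}),
\]
uniformly in $\mu$ and over fields $v,\nabla\psi$ with bounded supremum norms and Lipschitz constants.
\end{lemma}

\begin{proof}
If $t\Lip(u)$ and $t\Lip(\nabla\psi)$ are at most $\frac1{12}$, then
\begin{equation}\label{eq:two}
\cR(0,u)\le\|u\|^2+C_d\beta\Lip(u)^2,\qquad \cR(\psi,\nabla\psi)\le C_d\beta\Lip(\nabla\psi)^2 .
\end{equation}
The first bound is Lemma \ref{lem:identity} combined with \eqref{eq:pos}. For the second, Taylor's theorem gives $|F_y(x)|\le t\Lip(\nabla\psi)|x-y|^2/\beta$, and we use $\Lambda_y(F)\le\int(e^F-1-F)d\pi^y$ and \eqref{eq:expmom}. Now take $u=v-\nabla\psi$ and $\theta=\sqrt{\beta+t}$, so that $t/\theta\to0$. By convexity and \eqref{eq:two},
\[
\cR(\psi,v)\le(1-\theta)\,\cR\Big(0,\frac u{1-\theta}\Big)+\theta\,\cR\Big(\frac\psi\theta,\frac{\nabla\psi}\theta\Big)\le\frac{\|u\|^2+C\beta}{1-\theta}+\frac{C\beta}\theta .\qedhere
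\]
\end{proof}

\begin{remark}\label{rem:gradient}
Lemma \ref{lem:identity} and \eqref{eq:two} show that for every $\mu$, doubling or not, and $t\Lip(\nabla\psi)\le\frac1{12}$,
\[
\big|t^{-2}S_\beta(\mu,(\id+t\nabla\psi)_\#\mu)-\|\nabla\psi\|^2\big|\le C_d\beta\Lip(\nabla\psi)^2 .
\]
This gives the convergence in \cite[Theorem 3.1]{Xu2} without its hypotheses on the density, and with error $O(\beta)$.
\end{remark}

For the matching lower bound, call $(w,\zeta)\in L^2(\mu;\R^d)\times L^\infty(\mu)$ \emph{admissible} if $\langle w,\nabla\psi\rangle=\langle\zeta,\psi\rangle$ for all $\psi\in C_c^\infty(\R^d)$. The idea is to move the base point $y$ of $\pi^y$ along the flow lines of $w$. These stay in $\supp\mu$, where Lemma \ref{lem:self}(ii) applies.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\mu$ be doubling and supported in $X$. Let $(w,\zeta)$ be admissible with $t|\zeta|\le\frac12$, and let $u,v$ be bounded Lipschitz fields. For every $\phi\in C(\supp\mu)$,
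\[
\cR(\phi,v)\ge2\langle v,w\rangle-\|w\|^2-2\langle\phi,K\zeta\rangle-C\|w\|\|w-u\|-C'(t+\sqrt\beta).
\]
Here $C$ depends only on $X$ and the doubling constant. The constant $C'$ depends in addition on bounds for $\|w\|$, $|\zeta|$, $|u|$, $|v|$, $\Lip(u)$ and $\Lip(v)$.
\end{lemma}

\begin{proof}
Let $T(y):=\int x\,d\pi^y(x)$ and $b:=T-\id$. Differentiating the definitions gives
\[
\nabla(|y|^2-f_\mu(y))=2T(y),\qquad DT(y)=\tfrac2\beta\mathrm{Cov}(\pi^y).
\]
By Lemma \ref{lem:self}(ii),
\begin{equation}\label{eq:b}
|b|\le C\sqrt\beta\quad\text{and}\quad|Db|\le C\qquad\text{on }\supp\mu .
\end{equation}
The probability measures $(1+s\zeta)\mu$, $0\le s\le t$, solve the continuity equation with the square-integrable velocity $w/(1+s\zeta)$. The superposition principle \cite[Theorem 8.2.1]{AGS} therefore provides a random absolutely continuous curve with
\[
Y_s\sim(1+s\zeta)\mu\ \text{ for all }s,\qquad \dot Y_s=\frac{w(Y_s)}{1+s\zeta(Y_s)}\ \text{ for a.e.\ }s .
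\]
In particular, $\E|\dot Y_s|^2\le\min(2,1+O(t))\|w\|^2$. Here and below, $O(\cdot)$ has the same dependence as $C'$. From the formula for $\pi^y$,
\begin{align*}
\beta\KL(\pi^{Y_t}|\pi^{Y_0})&=f_\mu(Y_t)-|Y_t|^2-f_\mu(Y_0)+|Y_0|^2+2T(Y_t)\cdot(Y_t-Y_0)\\
&=2\int_0^t(T(Y_t)-T(Y_s))\cdot\dot Y_s\,ds .
\end{align*}
The Gibbs variational principle gives $\Lambda_y(F)\ge\int F\,d(\pi^{y'}-\pi^y)-\KL(\pi^{y'}|\pi^y)$. Apply it with $(y,y')=(Y_0,Y_t)$, and note that $\E[K\phi(Y_t)-K\phi(Y_0)]=t\langle\phi,K\zeta\rangle$. We obtain
\[
t^2\cR(\phi,v)\ge-2t^2\langle\phi,K\zeta\rangle+B(\id)+B(b),
\]
where
\[
B(G):=2t\,\E\big[v(Y_0)\cdot(G(Y_t)-G(Y_0))\big]-2\int_0^t\E\big[\dot Y_s\cdot(G(Y_t)-G(Y_s))\big]ds .
\]
Since $\E[v(Y_s)\cdot\dot Y_s]=\langle v,w\rangle$ and $v$ is Lipschitz,
\[
B(\id)=2t\,\E[v(Y_0)\cdot(Y_t-Y_0)]-\E|Y_t-Y_0|^2\ge t^2\big(2\langle v,w\rangle-\|w\|^2-O(t)\big).
\]
It remains to bound $B(b)$. For $z\in\{u,v\}$, a discrete integration by parts and \eqref{eq:b} give
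\[
\E\big[z(Y_s)\cdot(b(Y_t)-b(Y_s))\big]=(t-s)\int z\cdot b\,\zeta\,d\mu-\E\big[(z(Y_t)-z(Y_s))\cdot b(Y_t)\big]=O(t\sqrt\beta).
\]
This handles the first term of $B(b)$, and also the second once $\dot Y_s$ is replaced by $u(Y_s)$. To estimate the cost of that replacement, note that
\[
\E|\dot Y_s-u(Y_s)|^2\le2\|w-(1+s\zeta)u\|^2,\qquad \E|b(Y_t)-b(Y_s)|^2\le Ct^2\|w\|^2 .
\]
The second bound follows by integrating $Db(Y_s)\dot Y_s$ and using \eqref{eq:b}. Hence $|B(b)|\le t^2\big(C\|w\|\|w-u\|+O(t+\sqrt\beta)\big)$.
\end{proof}

The limiting functional, for a fixed $v$, is
\[
\cE(\phi):=\inf\{\|v-z\|^2:(\phi,z)\in\Gamma\}.
\]
It equals $\|v^\parallel-\nabla_\mu\phi\|^2$ on the domain of $\nabla_\mu$, and $+\infty$ elsewhere. Admissible pairs are enough to detect it, as we show in Appendix \ref{app:B}.

\begin{lemma}\label{lem:dual}
For $\phi\in L^2(\mu)$, we have $\cE(\phi)\le\sup\{2\langle v,w\rangle-\|w\|^2-2\langle\phi,\zeta\rangle:(w,\zeta)\text{ admissible}\}$.
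\end{lemma}

\subsection{Deformations of a measure}
In Assumption \ref{as:A}, we may multiply $\Psi(q,\cdot)-\id$ by a cutoff equal to one near $X$, and shrink $U$. The maps $\Psi(q,\cdot)$ are then uniformly bi-Lipschitz diffeomorphisms. By compactness, the measures $\mu_p$ have a common doubling constant.

\begin{proof}[Proof of Theorem \ref{thm:deform}]
Work in a chart, and suppose that $p_n,q_n\to p$, $t_n:=|q_n-p_n|>0$ and $(q_n-p_n)/t_n\to\xi$. We claim that
\begin{equation}\label{eq:claim}
t_n^{-2}J_{L_n}(\mu_{p_n},\mu_{q_n})\to g^\tau_p(\xi,\xi).
\end{equation}
It suffices to prove this along a subsequence of any given subsequence.

\medskip\noindent\textbf{1. Convergence of the objectives.}
Let $\mu=\mu_p$, $v=v_\xi$ and $A_n:=\Psi(p_n,\cdot)$. Then $A_n\to\id$ in $C^2$, and $\mu_{q_n}=(\id+t_nv_n)_\#\mu_{p_n}$ with
\[
v_n:=t_n^{-1}\big(\Psi(q_n,\cdot)-A_n\big)\circ A_n^{-1}\to v\quad\text{in }C^1.
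\]
Let $J^n$ be the objective for $(\mu_{p_n},\mu_{q_n},\beta_n)$, and let $\cR_n,K_n$ correspond to $(\mu_{p_n},\beta_n,t_n)$. For $\phi\in C(\supp\mu)$, put
\[
\cE_n(\phi):=\|v\|^2-t_n^{-2}J^n(f_{\mu_{p_n}}-2t_n\phi\circ A_n^{-1}).
\]
By Lemma \ref{lem:identity}, $\cE_n(\phi)=\cR_n(\phi\circ A_n^{-1},v_n)+o(1)$ uniformly in $\phi$. In particular, $\sup J^n\le Ct_n^2$. Lemma \ref{lem:upper} gives
\begin{equation}\label{eq:limsup}
\limsup\cE_n(\psi)\le\|v-\nabla\psi\|^2\qquad\text{for }\psi\in C_c^\infty(\R^d).
\end{equation}
If $(w,\zeta)$ is admissible for $\mu$, then $((DA_nw)\circ A_n^{-1},\zeta\circ A_n^{-1})$ is admissible for $\mu_{p_n}$. Moreover,
\[
\zeta_n:=(K_n(\zeta\circ A_n^{-1}))\circ A_n\to\zeta\quad\text{in }L^2(\mu).
\]
This holds for Lipschitz functions by Lemma \ref{lem:self}(i), and in general because $K_n$ is a contraction. Lemma \ref{lem:lower}, with $u$ arbitrarily close to $w$ in $L^2(\mu)$, now gives
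\begin{equation}\label{eq:unif}
\cE_n(\phi)\ge2\langle v,w\rangle-\|w\|^2-2\langle\phi,\zeta_n\rangle-o(1)\qquad\text{uniformly in }\phi .
\end{equation}
By Lemma \ref{lem:dual},
\begin{equation}\label{eq:liminf}
\liminf\cE_n(\phi_n)\ge\cE(\phi)\qquad\text{whenever }\phi_n\rightharpoonup\phi\text{ in }L^2(\mu).
\end{equation}

\medskip\noindent\textbf{2. A limiting inequality for the iterates.}
Assume $\tau<\infty$. For $s\ge0$, define $\phi_n(s)$ by
\[
f_{\lfloor s/\beta_n\rfloor}=f_{\mu_{p_n}}-2t_n\phi_n(s)\circ A_n^{-1},
\]
and let $e_n(s):=\cE_n(\phi_n(s))$. The functions $e_n$ are non-increasing and uniformly bounded.

Apply Lemma \ref{lem:evi} with $\bar f=f_0$ and $j=0$. Together with \eqref{eq:apriori} and $0\le J^n(f_k)\le Ct_n^2$, it gives $\|\phi_n(s)\|^2\le C(1+s)$. Thus the equi-Lipschitz functions $t_n\phi_n(s)$ tend to zero in $L^2(\mu)$, uniformly for bounded $s$. By the Arzel\`a--Ascoli theorem, they also tend to zero uniformly on $\supp\mu$.

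Now fix $\psi\in C_c^\infty(\R^d)$ and apply Lemma \ref{lem:evi} again, with $\bar f=f_{\mu_{p_n}}-2t_n\psi\circ A_n^{-1}$. This time $\eta\to0$. Dividing by $t_n^2$, we get for $s<s'$
\[
2\|\psi-\phi_n(s')\|^2+(s'-s)\big(e_n(s')-\cE_n(\psi)\big)\le2\|\psi-\phi_n(s)\|^2+o(1).
\]
Pass to a subsequence along which, for all dyadic $s\geq 0$,
\[
\phi_n(s)\rightharpoonup\bar\phi(s),\qquad\|\phi_n(s)-\bar\phi(s)\|^2\to\kappa(s),\qquad e_n(s)\to e(s).
\]
Then $\bar\phi(0)=0$ and $\kappa(0)=0$, and $e(s)\ge\cE(\bar\phi(s))$ by \eqref{eq:liminf}. Using \eqref{eq:limsup} and then the definition of $\Gamma$, we obtain, for dyadic $s<s'$ and all $\psi$ with $\cE(\psi)<\infty$,
\begin{equation}\label{eq:evi1}
2\|\psi-\bar\phi(s')\|^2+2\kappa(s')+(s'-s)\big(e(s')-\cE(\psi)\big)\le2\|\psi-\bar\phi(s)\|^2+2\kappa(s).
\end{equation}

\medskip\noindent\textbf{3. Identification of the limit.}
Define
\[
r(s):=e^{-\frac s2\nabla_\mu\nabla_\mu^*}v^\parallel,\qquad\phi(s):=\tfrac12\nabla_\mu^*\int_0^sr(\sigma)d\sigma .
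\]
By the spectral theorem, $\phi$ is continuous on $[0,\infty)$, $\phi'=\frac12\nabla_\mu^*r$ on $(0,\infty)$, and $\nabla_\mu\phi=v^\parallel-r$. Hence $E(s):=\cE(\phi(s))=\|r(s)\|^2$ is continuous and non-increasing. For $\psi$ with $\cE(\psi)<\infty$,
\[
\frac d{ds}2\|\psi-\phi\|^2=2\langle v^\parallel-\nabla_\mu\psi-r,r\rangle\le\cE(\psi)-E(s).
\]
Therefore
\begin{equation}\label{eq:evi2}
2\|\psi-\phi(s')\|^2+(s'-s)\big(E(s')-\cE(\psi)\big)\le2\|\psi-\phi(s)\|^2 .
\end{equation}
Add \eqref{eq:evi1} with $\psi=\phi(s)$ to \eqref{eq:evi2} with $\psi=\bar\phi(s')$. For $H(s):=\|\phi(s)-\bar\phi(s)\|^2+\kappa(s)$, this yields
\[
2H(s')-2H(s)\le(s'-s)\big(E(s)-E(s')\big).
\]
Summing over a partition of mesh $2^{-j}$ gives $2H(s)\le2^{-j}E(0)$ for all large $j$. So $H=0$ at dyadic times.

It follows that $e(s)\ge E(s)$, and \eqref{eq:evi1} with $\psi=\phi(s)$ gives $e(s')\le E(s)$ for $s<s'$. Take dyadic $s<s'<\tau<s''$. By monotonicity, every limit point of $\|v\|^2-t_n^{-2}J_{L_n}$ lies in
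\[
[e(s''),e(s')]\subset[E(s''),E(s)].
\]
Letting $s,s''\to\tau$ proves \eqref{eq:claim} for $\tau<\infty$.

\medskip\noindent\textbf{4. The case $\tau=\infty$.}
Monotonicity in $L$ and the finite case give $\liminf t_n^{-2}J_{L_n}\ge g_p^\infty(\xi,\xi)$. Conversely, use \eqref{eq:unif} with $\zeta=0$ and with $w$ the projection of $v$ onto $\ker\nabla_\mu^*$. This gives
\[
t_n^{-2}\sup J^n\le\|v-w\|^2+o(1)=g_p^\infty(\xi,\xi)+o(1).
\]

\medskip\noindent\textbf{5. Conclusion.}
Let $(p_j,\xi_j)\to(p,\xi)$ with $|\xi_j|=1$. By \eqref{eq:claim} at $p_j$, there are $n_1<n_2<\cdots$ such that $n_j^2J_{L_{n_j}}(\mu_{p_j},\mu_{p_j+\xi_j/n_j})$, computed with $\beta_{n_j}$, is within $1/j$ of $g^\tau_{p_j}(\xi_j,\xi_j)$. By \eqref{eq:claim} at $p$, this sequence tends to $g_p^\tau(\xi,\xi)$. So $g^\tau$ is continuous.

Consequently $d_{g^\tau}(p_n,q_n)^2/t_n^2\to g^\tau_p(\xi,\xi)$ in the setting of \eqref{eq:claim}. The theorem follows by exchanging $p_n$ and $q_n$, and by compactness.
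\end{proof}

Two more estimates are needed for graph Laplacians, one for distant pairs and one for the initialization at zero. They are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:far}
Let $\mu,\nu$ be supported in $X$.
\begin{enumerate}
\item[(i)] If $\beta L\ge\tau_0>0$, then $S_{\beta,L}(\mu,\nu)\ge cW_1(\mu,\nu)^2-C\beta$, with $c,C$ depending only on $X$ and $\tau_0$.
\item[(ii)] If $|f_\mu|\le\rho$ on $\supp\mu$ and $|f_\nu|\le\rho$ on $\supp\nu$, then for integers $1\le i\le L$,
\[
S_{\beta,L-i}(\mu,\nu)-\frac{4\rho^2}{\beta i}\le\widehat S_{\beta,L}(\mu,\nu)\le S_{\beta,L+i}(\mu,\nu)+\frac{4\rho^2}{\beta i}.
\]
\end{enumerate}
\end{lemma}

\subsection{Reweightings of a measure}
When $\beta L$ is small, the algorithm has no time to correct its marginals. Every iteration then gains almost the same amount in \eqref{eq:gain}.

\begin{proof}[Proof of Theorem \ref{thm:fisher}]
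\textbf{1. The initial value.}
Let $z:=\ell+(f_\nu-f_\mu)/\beta$, so that $\pi_\nu=e^{z(x)+z(y)}\pi_\mu$ and $J_0(\mu,\nu)=\beta\int(\ell-z)d\nu$. Since $2\int z\,d\nu=\KL(\pi_\nu|\pi_\mu)\ge\KL(\nu|\mu)$, we have $J_0\le\frac\beta2\KL(\nu|\mu)$.

In the other direction, $\langle e^z,Ke^z\rangle=1$, $\|e^{\ell/2}\|=1$ and $0\le K\le I$. The Cauchy--Schwarz and Jensen inequalities give
\[
0\ge\log\langle e^z,Ke^{\ell/2}\rangle\ge\int(z-\ell+\tfrac12K\ell)\,d\nu .
\]
By Lemma \ref{lem:self}(i),
\[
\int(\ell-K\ell)d\nu=\tfrac12\int(\ell(x)-\ell(y))(e^{\ell(x)}-e^{\ell(y)})d\pi_\mu\le C\beta t^2 .
\]
Therefore
\begin{equation}\label{eq:J0}
0\le\tfrac\beta2\KL(\nu|\mu)-J_0(\mu,\nu)\le C\beta^2t^2 .
\end{equation}

\noindent\textbf{2. Upper bound for the gains.}
Put $\gamma'_{-1}:=\pi_\mu$ and $\nu^{(-1)}:=\mu$. The couplings $\gamma'_{k-1}$ and $\gamma_k$ have the same conditional law of $x$ given $y$. This Markov kernel maps the pair $(\nu^{(k-1)},\nu)$ to $(\mu,\mu^{(k)})$. Likewise, the common conditional law of $y$ given $x$ under $\gamma_k'$ and $\gamma_k$ maps $(\mu,\mu^{(k)})$ to $(\nu^{(k)},\nu)$. So each of these pairs is the image of $(\mu,\nu)$ under a Markov kernel. It follows that
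\begin{equation}\label{eq:dpi}
\KL(\mu|\mu^{(k)})\le\KL(\mu|\nu),\qquad\KL(\nu|\nu^{(k)})\le\KL(\nu|\mu),
\end{equation}
and that $d\mu^{(k)}/d\mu$ and $d\nu^{(k)}/d\nu$ take values in $[e^{-t},e^t]$. In particular, $\|f_k-f_\mu\|_\infty\le\beta kt$, and hence $\|f_k^\mu-f_\mu\|_\infty\le\beta kt$.

\medskip\noindent\textbf{3. Lower bound for the gains.}
Let $\gamma\in\{\gamma_k,\gamma_k'\}$. By Step 2, $\log(d\gamma/d\pi_\mu)=\alpha(x)+\alpha'(y)$ with $|\alpha|,|\alpha'|\le(k+1)t$. Both marginals of $\gamma$ are within $Ct$ of $\mu$ in total variation. Thus
\[
\KL(\gamma|\pi_\mu)\le\KL(\gamma|\pi_\mu)+\KL(\pi_\mu|\gamma)=\int(\alpha(x)+\alpha'(y))\,d(\gamma-\pi_\mu)\le C(k+1)t^2 .
\]
For a 1-Lipschitz $\psi$, the symmetry of $\pi_\mu$ and Lemma \ref{lem:self}(i) give
\[
\int e^{\lambda(\psi(x)-\psi(y))}d\pi_\mu\le\int\cosh(\lambda|x-y|)\,d\pi_\mu\le e^{C_d\beta\lambda^2}.
\]
Hence $\lambda\int(\psi(x)-\psi(y))d\gamma\le C(k+1)t^2+C_d\beta\lambda^2$. Optimizing over $\lambda$ and $\psi$,
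\[
W_1(\mu^{(k)},\nu)+W_1(\mu,\nu^{(k)})\le Ct\sqrt{\beta(k+1)} .
\]
Since $\int e^{-\ell}d\nu=1$ and $\Lip(e^{-\ell})\le Ct$,
\[
\KL(\mu|\mu^{(k)})\ge-\int\ell\,d\mu-\log\int e^{-\ell}d\mu^{(k)}\ge\KL(\mu|\nu)-Ct^2\sqrt{\beta(k+1)} .
\]
Testing with $\ell$ gives the same bound for $\KL(\nu|\nu^{(k)})$ in terms of $\KL(\nu|\mu)$. Insert these bounds and \eqref{eq:dpi} into \eqref{eq:gain}, sum over $k<L$, use \eqref{eq:J0}, and symmetrize.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A rotating ring and a rotating particle}
Fix $a\in(0,1)$ and $R>0$ with $R^2<1-\sqrt{1-a^2}$. Let $\sigma_\theta$ be the measure with density $(1+a\cos(\cdot-\theta))/2\pi$ on the unit circle in $\R^2$. On $\M=\mathbb S^1\times\mathbb S^1$, set
\[
\mu_{\theta,\theta'}:=\tfrac12\sigma_\theta+\tfrac12\delta_{(R\cos\theta',R\sin\theta')} .
\]
Assumption \ref{as:A} holds. The velocity of the atom belongs to $\cN$, while the velocity of the ring is tangential. Therefore
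\[
g^\tau=\tfrac12G(\tau)\,d\theta^2+\tfrac12R^2\,d\theta'^2,
\]
where $G(\tau)$ is given by \eqref{eq:heat} for $\sigma_0$. The function $G$ is continuous and strictly increasing, with $G(0)=0$. The divergence-free fields on the ring are the multiples of the unit tangent divided by the density. Projecting them out gives $G(\infty)=1-\sqrt{1-a^2}$. So there is a unique $\tau_*$ with $G(\tau_*)=R^2$.

Under uniform sampling, the limiting eigenvalues are proportional to $j^2/G(\tau)+j'^2/R^2$ with $j,j'\in\mathbb Z$. By Theorem \ref{thm:main}, the first two non-constant eigenvectors asymptotically span
\[
\{\cos\theta',\sin\theta'\}\quad\text{if }0<\tau<\tau_*,\qquad\qquad\{\cos\theta,\sin\theta\}\quad\text{if }\tau>\tau_* .
\]
Thus stopping early does more than rescale the planar embedding. Below the critical value it records only the particle, and above it only the ring.

\subsection{A rotating ring without the doubling property}
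Remark \ref{rem:gradient} might suggest that no hypothesis on the measure is needed. This is false for velocities that are not gradients, even when $L=\infty$.

\begin{proposition}\label{prop:counter}
There is a probability measure $\mu_0$ on the unit circle, with a bounded positive density with respect to arc length, whose rotations $\mu_\theta$ satisfy Assumption \ref{as:A} except for doubling, and for which
\[
\limsup_{\beta\to0}\ \liminf_{\theta\to0}\frac{S_\beta(\mu_0,\mu_\theta)}{\theta^2}\ \ge\ 1\ >\ g^\infty_0(\partial_\theta,\partial_\theta).
\]
\end{proposition}

The density has a sequence of narrow bottlenecks. Optimal transport can send a circulation through all of them at finite cost, and this makes it cheaper than the rigid rotation. For suitable values of $\beta$, the entropic self-coupling carries too little mass across one bottleneck, so the circle behaves as if it had been cut. The construction is in Appendix \ref{app:C}.

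\section{Conclusion and future work}
For small regularization, the number of Sinkhorn iterations is a geometric parameter. The product $\beta L$ is the time for which a heat flow on each measure is run, and the graph Laplacian recovers the corresponding metric. When mass moves along the support, the Wasserstein spectrum is obtained exactly when this time diverges, whatever the bandwidth in \eqref{eq:band}.

Several questions remain. We give no rates in Theorems \ref{thm:deform} and \ref{thm:main}. We treat the regime $\beta L\to0$ only for reweightings, and we do not know whether the extra condition in Theorem \ref{thm:main}(b) can be removed. Finally, as in \cite{Xu}, each measure is observed exactly. It would be useful to know how many sample points per measure preserve the three regimes.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:A}
Spectral convergence needs only a leading-order comparison with the geodesic distance, in contrast to the fourth-order estimate used for pointwise convergence in \cite{Xu}.

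\begin{proposition}\label{prop:spec}
Assume \eqref{eq:band}, and let $g$ be a continuous Riemannian metric. Suppose that
\begin{enumerate}
\item[(i)] for each $R>0$, $\sup\{|D_N(p,q)-d_g(p,q)^2|:d_g(p,q)\le R\sqrt{\eps_N}\}=o(\eps_N)$;
\item[(ii)] for some $c>0$ and all large $N$, $D_N\ge c\,d_g^2-\eps_N$ on $\M\times\M$.
\end{enumerate}
Then $\mathcal L_N$ almost surely converges spectrally to $\Delta_{g,\PP}$.
\end{proposition}

\begin{proof}
Write $\eps=\eps_N$. The quadratic form of $\mathcal L_N$ is
\[
Q_N(u)=\frac1{m_2N^2\eps^{m/2+1}}\sum_{i,j}h(D_N(x_i,x_j)/\eps)(u_i-u_j)^2 .
\]

\noindent\textbf{1. Upper bound.}
For smooth $F$, let $Z(p,q):=\eps^{-m/2-1}h(D_N(p,q)/\eps)(F(p)-F(q))^2$. By (ii),
\[
0\le Z(p,q)\le C\eps^{-m/2}e^{-c\,d_g(p,q)^2/\eps}.
\]
Substitute $q=p+\sqrt\eps z$ in a chart. By (i) and dominated convergence, $\int Z(p,q)d\PP(q)$ converges boundedly to $m_2P(p)|\grad_gF(p)|_g^2$. Hence $\E Q_N(F)\to Q_g(F)$.

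Both $Z$ and its variance are $O(\eps^{-m/2})$. Bernstein's inequality for $U$-statistics \cite[Section 5]{Hoeffding} bounds the probability of a deviation of fixed size by $2e^{-cN\eps^{m/2}}$, which is summable. So almost surely $Q_N(F)\to Q_g(F)$ and $\frac1N\sum_i F(x_i)^2\to\int F^2d\PP$, simultaneously for all $F$ in a countable $\mathbb Q$-vector space of smooth functions that is dense in $H^1$. The min--max principle gives $\limsup\lambda_{k,N}\le\lambda_k(g)$.

\medskip\noindent\textbf{2. Extension to $\M$.}
Choose $r_N=o(\sqrt\eps)$ with $Nr_N^m/\log N\to\infty$. The Voronoi cells of a maximal $r_N$-separated set have diameter at most $2r_N$ and mass at least $cr_N^m$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely each cell $V$ contains $(1+o(1))N\PP(V)$ sample points, uniformly in $V$.

Divide each cell equally among its sample points. This gives a partition $(U_i)$ of $\M$ with $\PP(U_i)=(1+o(1))/N$ and $d_g(x_i,\cdot)\le2r_N$ on $U_i$. For $u\in\R^N$, let $\bar u:=\sum_iu_i\mathbf 1_{U_i}$. This map is asymptotically isometric into $L^2(\PP)$.

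Fix $R>0$ with $h(R^2)>0$, and put $h_R:=h\mathbf 1_{[0,R^2]}$. By (i) and the continuity of $h$,
\begin{equation}\label{eq:nonlocal}
Q_N(u)\ge\frac{1-o(1)}{m_2\eps^{m/2+1}}\iint h_R(d_g(p,q)^2/\eps)(\bar u(p)-\bar u(q))^2d\PP(p)d\PP(q).
\end{equation}

\noindent\textbf{3. Compactness and lower bound.}
We use the following Euclidean fact, in the spirit of \cite{BBM}. Let $\kappa\ge0$ be bounded, compactly supported and bounded below by a positive constant near $0$. Let $F_N$ be bounded in $L^2(B)$ for a ball $B\subset\R^m$, and suppose that
\[
E_N:=\eps^{-m/2-1}\iint_{B\times B}\kappa(|z-z'|^2/\eps)(F_N(z)-F_N(z'))^2dz\,dz'
\]
is bounded. Then $(F_N)$ is precompact in $L^2_{\rm loc}(B)$, and if $F_N\to F$ there, then
\[
\liminf E_N\ge\int z_1^2\kappa(|z|^2)dz\int_B|\nabla F|^2 .
\]
For compactness, mollify at scale $c\sqrt\eps$. The result is bounded in $H^1_{\rm loc}$ and within $O(\sqrt\eps)$ of $F_N$ in $L^2_{\rm loc}$. For the inequality, mollify at a fixed scale. By Jensen's inequality, the energy of the mollification on a smaller ball is at most $E_N$. The mollifications converge in $C^2$, so Taylor expansion applies. Then send the scale to zero.

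Apply this fact to \eqref{eq:nonlocal} on a finite cover by coordinate balls. If the norms of $u_N$ and the energies $Q_N(u_N)$ are bounded, then a subsequence of $\bar u_N$ converges in $L^2(\PP)$ to some $F\in H^1$.

Given $\delta>0$, the Vitali covering theorem provides finitely many disjoint coordinate balls that carry all but $\delta$ of $Q_g(F)$, and on each of which $g$ is Euclidean and $P$ is constant up to a factor $1+\delta$. Apply the inequality on each ball and sum. Letting $\delta\to0$ and then increasing $R$ gives $Q_g(F)\le\liminf Q_N(u_N)$ along the subsequence.

\medskip\noindent\textbf{4. Conclusion.}
By Steps 1 and 3, any subsequence has a further subsequence along which each $\bar u_{k,N}$ converges to some $F_k$. These limits are orthonormal. On the unit sphere of $\mathrm{span}(F_0,\dots,F_k)$ we have $Q_g\le\liminf\lambda_{k,N}$. With Step 1, this proves $\lambda_{k,N}\to\lambda_k(g)$. Also $Q_g(F_k)\le\lambda_k(g)$, so by induction $F_k$ is an eigenfunction for $\lambda_k(g)$. Since $F_k$ is continuous, convergence of $\bar u_{k,N}$ implies convergence at the sample points.
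\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We check conditions (i) and (ii) of Proposition \ref{prop:spec}.

(a) Theorem \ref{thm:deform} gives (i). Arguing by contradiction, it also gives $r>0$ such that $D_N\ge d_g^2/2$ on $\{d_g\le r\}$ for all large $N$. On $\{d_g\ge r\}$, the continuous function $W_1(\mu_p,\mu_q)$ has a positive minimum. Lemma \ref{lem:far}(i) then gives (ii).

(b) By Lemma \ref{lem:self}(ii), Lemma \ref{lem:far}(ii) applies with $\rho=C\beta_N\log(1/\beta_N)=o(\sqrt{\eps_N})$. Take $i=\lceil\rho/(\beta_N\sqrt{\eps_N})\rceil$. Then $\beta_Ni\to0$ and $\rho^2/(\beta_Ni)=o(\eps_N)$. Both $S_{\beta_N,L_N\pm i}$ satisfy (i) and (ii) by part (a), and hence so does $D_N$.

(c) The function
\[
D(p,q):=\KL(\mu_p|\mu_q)+\KL(\mu_q|\mu_p)=\int(\ell(p,\cdot)-\ell(q,\cdot))(e^{\ell(p,\cdot)}-e^{\ell(q,\cdot)})\,d\mu_*
\]
is smooth and positive off the diagonal. By Taylor expansion, $D/d_{g^F}^2\to1$ uniformly at the diagonal. Theorem \ref{thm:fisher} applies with $t=Cd_{g^F}(p,q)$ and gives $|D_N-D|=o(1)\,d_{g^F}^2$ uniformly. Both conditions follow.
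\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Sufficiency is Theorem \ref{thm:main}(a). Conversely, suppose that $\beta_NL_N\le\tau$ along a subsequence, for some $\tau\in(0,\infty)$. Replacing $L_N$ by $\lceil\tau/\beta_N\rceil$ along this subsequence increases $D_N$, and so decreases all weights and eigenvalues. By Theorem \ref{thm:main}(a), almost surely $\liminf\lambda_{k,N}\ge\lambda_k(g^\tau)$ along the subsequence.

It remains to find $k$ with $\lambda_k(g^\tau)>\lambda_k(g^\infty)$. We have $g^\tau\le g^\infty$ and $g^\tau\ne g^\infty$. Since $Q_g(F)=\int|\grad_gF|_g^2\,(d\PP/dV_g)\,d\PP$ and both metrics are continuous, it follows that $Q_{g^\tau}\ge Q_{g^\infty}$ and $Q_{g^\tau}\ne Q_{g^\infty}$. If all eigenvalues agreed, an orthonormal eigenbasis $(F_k)$ for $Q_{g^\tau}$ would satisfy $Q_{g^\infty}(F_k)\le\lambda_k(g^\infty)$. By induction it would be an eigenbasis for $Q_{g^\infty}$ with the same eigenvalues. The two forms would then coincide, a contradiction.
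\end{proof}

\section{Proofs for Section \ref{sec:sink}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:self}]
Partition $\R^d$ into cubes $Q$ of side $\sqrt\beta$. Then
\begin{equation}\label{eq:cube}
e^{-d}a_\mu(Q)^2\le\pi_\mu(Q\times Q)\le\mu(Q).
\end{equation}
The integral in (i) is therefore at most
\[
e^d\sum_{Q,Q'}\frac{\mu(Q)+\nu(Q')}2\,e^{-\mathrm{dist}(Q,Q')^2/(2\beta)}\le C_d .
\]

For (ii), let $u:=e^{f_\mu/\beta}$, and let $V(y):=\mu(B(y,\sqrt\beta))$ for $y\in\supp\mu$. By doubling, there is $\alpha$ such that a cube within distance $j\sqrt\beta$ of $y$ has mass at most $C(1+j)^\alpha V(y)$. Summing the bounds for $a_\mu(Q)$ from \eqref{eq:cube} gives
\begin{equation}\label{eq:V}
\frac1{u(y)}=\int e^{-|x-y|^2/\beta}da_\mu(x)\le\int e^{-|x-y|^2/(2\beta)}da_\mu(x)\le C\sqrt{V(y)} .
\end{equation}
So $u\ge cV^{-1/2}$ on $\supp\mu$. Since $V\le CV(y)$ on $B(y,\sqrt\beta)\cap\supp\mu$, we deduce
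\[
\frac1{u(y)}\ge e^{-1}\int_{B(y,\sqrt\beta)}u\,d\mu\ge c\sqrt{V(y)} .
\]
Multiplying the last inequality of \eqref{eq:V} by $u(y)\le CV(y)^{-1/2}$ proves the first claim. The second follows from $cV^{-1/2}\le u\le CV^{-1/2}$ and $c\beta^{\alpha/2}\le V\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $e<\infty$ be the supremum. Admissible pairs form a vector space, so scaling gives $|\langle v,w\rangle-\langle\phi,\zeta\rangle|\le\sqrt e\,\|w\|$. By the Riesz representation theorem, there is $z$ with $\|v-z\|^2\le e$ such that $\langle z,w\rangle=\langle\phi,\zeta\rangle$ for all admissible pairs. It remains to show that $(\phi,z)\in\Gamma$.

Up to a sign, the admissible pairs form the annihilator of $\{(\psi,\nabla\psi):\psi\in C_c^\infty\}\subset L^1(\mu)\times L^2(\mu;\R^d)$. By the Hahn--Banach theorem, there are $\psi_j\in C_c^\infty$ with $\psi_j\to\phi$ in $L^1(\mu)$ and $\nabla\psi_j\to z$ in $L^2(\mu)$. We may assume that $\psi_j\to\phi$ almost everywhere.

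Let $\chi_R$ be smooth and bounded, with $0\le\chi_R'\le1$ and $\chi_R(s)=s$ for $|s|\le R$. Dominated convergence applied to $\chi_R(\psi_j)$ and its gradient shows that $(\chi_R(\phi),\chi_R'(\phi)z)\in\Gamma$. Now let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
(i) By monotonicity, we may assume $L<\infty$. Let $W:=W_1(\mu,\nu)$. Choose a 1-Lipschitz $\psi$ with $\int\psi\,d(\mu-\nu)=W$ and $|\psi|\le\mathrm{diam}(X)$ on $X$. For $\sigma\in[0,1]$, put $\bar f:=f_\mu+\sigma\psi$. Jensen's inequality, applied to $\int(\bar f^\mu-f_\nu+\sigma\psi)d\nu$, gives
\[
J(\bar f)\ge\sigma W-\beta\log\iint e^{(\sigma\psi(x)-\sigma\psi(y)-|x-y|^2)/\beta}da_\mu da_\nu\ge\sigma W-\frac{\sigma^2}2-C_d\beta .
\]
The last step uses $\sigma|x-y|\le(\sigma^2+|x-y|^2)/2$ and Lemma \ref{lem:self}(i). By Lemma \ref{lem:evi}, \eqref{eq:pos} and \eqref{eq:apriori},
\[
J(\bar f)-J_L\le\frac{C(\sigma^2+J_L)}{\beta L}.
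\]
Hence $CJ_L\ge\sigma W-C\sigma^2-C\beta$. Take $\sigma$ to be a small multiple of $W$, and symmetrize.

(ii) We adapt the sublinear-rate argument of \cite{DGK}. By non-expansiveness, $\|f_k-\hat f_k\|_\infty\le\rho$ for all $k$. Fix $j$, and put $e_k:=J(f_j)-J(\hat f_k)$ for $k\ge j$. By \eqref{eq:conc}, Pinsker's inequality and \eqref{eq:gain},
\[
e_k\le J(f_k)-J(\hat f_k)\le\rho\sqrt{2(e_k-e_{k+1})/\beta}.
\]
As long as $e_{k+1}>0$, this gives $1/e_{k+1}-1/e_k\ge\beta/(2\rho^2)$. So $e_{j+i}\le2\rho^2/(\beta i)$. The same argument applies with the two sequences exchanged. Therefore
\[
J_{L-i}(\mu,\nu)-\frac{2\rho^2}{\beta i}\le J(\hat f_L)\le J_{L+i}(\mu,\nu)+\frac{2\rho^2}{\beta i}.
\]
Apply this to the four pairs in the definition of $\widehat S_{\beta,L}$, and use $J_k(\mu,\mu)=J_k(\nu,\nu)=0$.
\end{proof}

\section{Additional details for Section \ref{sec:ex}}\label{app:C}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
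For $n\ge1$, set
\[
r_n:=4^n,\qquad \alpha_n:=e^{-3r_n^2},\qquad\beta_n:=\alpha_n^2/r_n .
\]
Near the angle $2^{-n}$, use the coordinate $s$ in which the angle is $2^{-n}+\sqrt{\beta_n}\,s$. The arcs $\{|s|\le6r_n\}$ are pairwise disjoint. Define $\rho=\alpha_n$ for $|s|\le1$, $\rho=r_n\alpha_n$ for $1<|s|\le r_n$, and $\rho=1$ on the rest of the circle. Let $\mu=\mu_0$ have density proportional to $\rho$. Since $\rho$ has no rotational symmetry, the family of rotations is injective and non-degenerate.

The velocity $v$ is the unit tangent field. The integral of $1/\rho$ is at most $2\pi+\sum_n4r_n^{-1/2}<\infty$. So $w:=v/\rho$ belongs to $L^2(\mu)$, satisfies $\dv(w\mu)=0$, and has $\langle v,w\rangle>0$. Therefore $g_0^\infty(\partial_\theta,\partial_\theta)<\|v\|^2=1$.

Fix a large $n$ and drop it from the notation. Rotation by $\pm t$ is $\id+tv_t$ with $v_t$ linear and $v_t\to\pm v$. Letting $t\to0$ in Lemma \ref{lem:identity}, and bounding conditional variances by second moments, gives
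\[
\liminf_{\theta\to0}\frac{S_\beta(\mu_0,\mu_\theta)}{\theta^2}\ge1-C\beta-\frac2\beta\int\big(v(y)\cdot(x-y)-\phi(x)+\phi(y)\big)^2d\pi_\mu
\]
for continuous $\phi$, and hence for all $\phi\in L^2(\mu)$. Take $\phi$ to be the angle function with its jump at $2^{-n}$. Let $A$ be the set of pairs whose shorter arc contains the jump. The integrand is bounded on $A$, and is at most $C|x-y|^6$ off $A$. By Lemma \ref{lem:self}(i), it suffices to prove $\pi_\mu(A)=o(\beta)$.

The same lemma shows that pairs with $|x-y|>4r\sqrt\beta$ have mass at most $Ce^{-8r^2}=o(\beta)$. The other pairs in $A$ have coordinates of opposite signs in $[-5r,5r]$. On $[-6r,6r]$, the kernel $e^{-|x-y|^2/\beta}$ is within a constant factor of $e^{-(s-s')^2}$, because $\beta r^4\to0$.

Let $U:=\beta^{1/4}e^{f_\mu/\beta}$. Every cube of side $\sqrt\beta$ has mass at most $C\sqrt\beta$, so \eqref{eq:cube} and the equation $f_\mu=(f_\mu)^\mu$ give $U\ge c$. Inserting this into the same equation,
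\[
\frac1{U(s)}\ge c\int_{r\le|s'|\le6r}e^{-(s-s')^2}ds' .
\]
Hence $U(s)\le\bar U(|s|)$, where $\bar U(s):=Cre^{(r-s)^2}$ on $[0,r]$ and $\bar U:=C$ on $(r,5r]$. The remaining part of $\pi_\mu(A)$ is at most
\[
C\sqrt\beta\int_0^{5r}\!\!\int_0^{5r}\bar U(s)\bar U(s')\,e^{-(s+s')^2}\rho(s)\rho(s')\,ds\,ds' .
\]
The region $s,s'>r$ contributes at most $Ce^{-4r^2}$ to the double integral. The region $s,s'\le r$ contributes at most $Cr^6\alpha^2e^{2r^2}=Cr^6e^{-4r^2}$. For the two mixed regions, we use $\int_r^\infty e^{-(s+s')^2}ds'\le e^{-(r+s)^2}/(2r)$ and obtain at most
\[
C\int_0^r\rho(s)e^{-4rs}ds\le C\alpha/r .
\]
Altogether,
\[
\frac{\pi_\mu(A)}\beta\le\frac{C\alpha}{r\sqrt\beta}+o(1)=\frac C{\sqrt r}+o(1)\to0 .\qedhere
\]
\end{proof}

\end{document}
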